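\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\rng}[1]{\langle #1\rangle}

\title{Non-Adaptive Local Decoding from Deletions Needs\\ $n^{\Omega(1/\log\log n)}$ Queries at Polynomial Length}
\author{Claude}
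\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally decodable code for insertions and deletions (Insdel LDC) encodes $n$ bits into $m$ symbols so that each message bit can be recovered with $q$ queries to a corrupted codeword. Consider binary codes with a constant error fraction and a constant decoding advantage. Blocki, Cheng, Grigorescu, Li, Zheng and Zhu (\emph{FOCS, 2021}) proved a length lower bound of roughly $\exp(n^{1/(2q-4)})$, which forces $q=\Omega(\log n/\log\log n)$ at polynomial length. Gupta (\emph{STOC, 2024}) then ruled out constant $q$ at every length.

We prove that $m\ge\exp\big(\Omega(n^{1/(2\lfloor\log_2 q\rfloor)})\big)$ for non-adaptive decoders and every $q\ge2$, an exponential improvement in the dependence on $q$. At polynomial length, a non-adaptive decoder therefore needs $n^{\Omega(1/\log\log n)}$ queries, whereas $\polylog(n)$ adaptive queries are known to suffice. We also prove two bounds for adaptive decoders of polynomial-length codes. They need $(1-o(1))\log_2 n$ queries, and with $\polylog(n)$ queries they need $\Omega(\log n/(\log\log n)^2)$ rounds of adaptivity.

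All of these bounds use one deletion-only channel that does not depend on the code, so they also hold in the private-key setting. The proof shows that, on this channel, a single small random sample of the codeword suffices to simulate the decoders of all message bits.
\end{abstract}

\section{Introduction}

A locally decodable code (LDC) lets a receiver recover any chosen message bit after reading a few symbols of a corrupted codeword \cite{KT00}. For Hamming errors, the standard decoders choose all their queries in advance. For instance, Reed--Muller codes give LDCs of polynomial length whose decoders make $\polylog(n)$ non-adaptive queries (see \cite{Yek12}).

Insertions and deletions move symbols, so the receiver no longer knows where to look. Ostrovsky and Paskin-Cherniavsky \cite{OPC15} showed that local decoding is nevertheless possible, and Block, Blocki, Grigorescu, Kulkarni and Zhu \cite{BBGKZ20} gave a second construction. In particular, there are binary codes of length $o(n^2)$ that tolerate a constant fraction of insertions and deletions with $\polylog(n)$ queries \cite[Corollary 2]{BBGKZ20}. Both decoders locate the symbols they need by a noisy binary search, which takes many rounds of adaptivity. We show that many rounds are necessary for such parameters.

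We use the definition of \cite{BCGLZZ21}, with the number of rounds as an extra parameter.

\begin{definition}[Insdel LDC]\label{def:ldc}
A map $C\colon\{0,1\}^n\to\Sigma^m$ is a \emph{$(q,\delta,\eps)$ insdel LDC} if it has a randomized decoder $\Dec$ with the following property. Let $x\in\{0,1\}^n$ and $i\in[n]$, and let $\tilde y\in\Sigma^{m'}$ be obtained from $C(x)$ by at most $2\delta m$ insertions and deletions. Then $\Dec(\tilde y,m',i)$ reads at most $q$ symbols of $\tilde y$ and returns $x_i$ with probability at least $\frac12+\eps$.

The decoder has \emph{$r$ rounds} if its queries come in at most $r$ batches, each determined by $m'$, $i$, its coins and the answers to earlier batches. It is \emph{non-adaptive} if $r=1$.
\end{definition}

Throughout, $q,m,|\Sigma|\ge2$, $\delta\in(0,1)$ and $\eps\in(0,\frac12]$, and $\log$ is to base $2$.

The first lower bounds specific to this model are due to Blocki, Cheng, Grigorescu, Li, Zheng and Zhu. Their main theorem \cite[Theorem 3]{BCGLZZ21} says that a binary non-adaptive $(q,\delta,\eps)$ insdel LDC with $q\ge4$ has length
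\begin{equation}\label{eq:old}
m\ \ge\ \exp\left(\Omega\left(\frac{\delta}{\ln^2(q/\eps)}\cdot(\eps^3n)^{1/(2q-4)}\right)\right).
\end{equation}
For $q=3$ they obtain $\exp(\Omega_{\delta,\eps}(\sqrt n))$. They obtain similar bounds for adaptive decoders and, with $2q-3$ in place of $2q-4$, for private-key codes. Gupta \cite{Gup24} later proved that if the query complexity, error fraction, advantage and alphabet are all fixed, then $n$ is bounded, whatever the length.

These results leave open the range of $q$ in which the constructions of \cite{OPC15,BBGKZ20} lie. The bound \eqref{eq:old} is trivial once $q\ge\log n$. At polynomial length it gives $q=\Omega(\log n/\log\log n)$, and to our knowledge no superlogarithmic bound was known there, even for non-adaptive decoders. Gupta conjectured that non-adaptive decoders need $\Omega(n)$ queries \cite[Conjecture 1.2]{Gup24}. We do not prove that conjecture. We do prove, at polynomial length, the superpolynomial gap between adaptive and non-adaptive decoding that it predicts.

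\subsection{Our results}

\subsubsection{Lower bounds for non-adaptive Insdel LDCs}

Our main result replaces $2q-4$ in \eqref{eq:old} by $2\floor{\log q}$. It holds over every alphabet, and no parameter needs to be constant.

\begin{theorem}\label{thm:main}
Every non-adaptive $(q,\delta,\eps)$ insdel LDC $C\colon\{0,1\}^n\to\Sigma^m$ satisfies
\[
\log m\ \ge\ \frac{\sqrt\delta}{54}\left(\frac{\delta\eps^2n}{\ln|\Sigma|}\right)^{1/(2\floor{\log q})}.
\]
\end{theorem}

The exponent of $n$ equals that of \cite{BCGLZZ21} for $q\in\{3,4\}$ and is larger for all $q\ge5$. When all parameters are constant, Gupta's impossibility theorem is stronger than any length bound. The interest of Theorem~\ref{thm:main} is in growing $q$.

\begin{corollary}\label{cor:nonadaptive}
Fix $\delta$, $\eps$ and $\Sigma$. Non-adaptive $(q,\delta,\eps)$ insdel LDCs satisfy the following as $n\to\infty$.
\begin{itemize}
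\item If $q\le\polylog(n)$, then $m\ge\exp\big(n^{\Omega(1/\log\log n)}\big)$.
\item If $m\le\poly(n)$, then $q\ge n^{(1/2-o(1))/\log\log n}$.
\end{itemize}
\end{corollary}

In \cite[Corollary 2]{BCGLZZ21}, the conclusion of the first item requires $q=O(\log\log n)$, and the hypothesis of the second gives $q=\Omega(\log n/\log\log n)$. Together with the constructions above, Corollary~\ref{cor:nonadaptive} separates adaptive from non-adaptive decoding at polynomial length. It also shows that a Hamming-to-insdel compiler cannot preserve non-adaptivity if it increases the length polynomially and the number of queries by a polylogarithmic factor.

\subsubsection{Lower bounds for adaptive decoders}

The bound weakens gradually as rounds are added. For integers $q\ge2$ and $r\ge1$, put
\begin{equation}\label{eq:h}
h(q,r)=\min\Big\{\,q-1,\ \floor{r\log(1+2q/r)}-1\,\Big\}.
\end{equation}
Since $2q+1$ is not a power of two, $h(q,1)=\floor{\log q}$. Since $1+2q\le(1+2q/r)^r\le(3q)^r$, we always have $\floor{\log q}\le h(q,r)\le r\log(3q)$.

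\begin{theorem}\label{thm:rounds}
Every $(q,\delta,\eps)$ insdel LDC $C\colon\{0,1\}^n\to\Sigma^m$ with an $r$-round decoder satisfies
\[
\log m\ \ge\ \frac{\sqrt\delta}{54}\left(\frac{\delta\eps^2n}{\ln|\Sigma|}\right)^{1/(2h(q,r))}.
\]
\end{theorem}

With no limit on the rounds, we can keep the exponent of Theorem~\ref{thm:main} if we divide $n$ by $|\Sigma|^{q-1}$.

\begin{theorem}\label{thm:adaptive}
Every $(q,\delta,\eps)$ insdel LDC $C\colon\{0,1\}^n\to\Sigma^m$, adaptive or not, satisfies
\[
\log m\ \ge\ \frac{\sqrt\delta}{54}\left(\frac{\delta\eps^2n}{|\Sigma|^{q-1}\ln|\Sigma|}\right)^{1/(2\floor{\log q})}.
\]
\end{theorem}

\begin{corollary}\label{cor:adaptive}
Fix $\delta$ and $\eps$. Binary $(q,\delta,\eps)$ insdel LDCs satisfy the following as $n\to\infty$.
\begin{itemize}
\item If $m\le\poly(n)$ and $q\le\polylog(n)$, then the decoder has $\Omega(\log n/(\log\log n)^2)$ rounds.
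\item If $m\le\poly(n)$, or more generally $\log\log m=o(\log n/\log\log n)$, then $q\ge(1-o(1))\log n$.
\end{itemize}
\end{corollary}

The second item improves the adaptive query bound of \cite{BCGLZZ21} at polynomial length by a factor of order $\log\log n$.

\subsubsection{Implications for Insdel LCCs}

An insdel locally correctable code (LCC) is defined in the same way, except that the decoder must recover any chosen symbol of the codeword. By \cite[Theorem 4]{BCGLZZ21}, a $(q,\delta,\eps)$ insdel LCC with $2^n$ codewords yields a $(q,\delta,\eps)$ insdel LDC with the same length and alphabet and with $\Omega(n/\log(1/\delta))$ message bits. The decoder in that reduction makes one call to the corrector, so the number of rounds is unchanged. This gives the following.

\begin{corollary}
For fixed $\delta$ and $\eps$, Corollaries~\ref{cor:nonadaptive} and~\ref{cor:adaptive} also hold for binary insdel LCCs with $2^n$ codewords.
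\end{corollary}

\subsubsection{The lower bounds in their strongest form}

As in \cite{BCGLZZ21}, we only need the decoder to succeed on average against one fixed channel. We may also let it share a secret key with the encoder.

\begin{definition}\label{def:avg}
Let $\mathcal D$ be a distribution over sets of positions to be deleted from a word of length $m$. Let $C(\cdot\,;R)\colon\{0,1\}^n\to\Sigma^m$ be an encoder with a random key $R$. A decoder has \emph{average advantage $\eps$ against $\mathcal D$} if for every $i\in[n]$,
\[
\Pr[\Dec(\tilde y,m',i;R)=x_i]\ \ge\ \tfrac12+\eps .
\]
Here $x$ is uniform, and $\tilde y\in\Sigma^{m'}$ is $C(x;R)$ with a set of positions drawn from $\mathcal D$ deleted. The message, the key, the deleted set and the decoder's coins are independent.
\end{definition}

\begin{theorem}\label{thm:channel}
For every $m$ and $\delta$ there is a distribution $\mathcal D_{m,\delta}$ over sets of exactly $\floor{\delta m}$ positions with the following property. Suppose that a keyed code from $\{0,1\}^n$ to $\Sigma^m$ has a $q$-query decoder with average advantage $\eps$ against $\mathcal D_{m,\delta}$. Put $\Lambda=54\,\delta^{-1/2}\log m$.
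\begin{enumerate}
\item[(a)] If the decoder has $r$ rounds, then $\displaystyle n\le\frac{\ln|\Sigma|}{\delta\eps^2}\cdot\Lambda^{2h(q,r)}$.
\item[(b)] For any number of rounds, $\displaystyle n\le\frac{|\Sigma|^{q-1}\ln|\Sigma|}{\delta\eps^2}\cdot\Lambda^{2\floor{\log q}}$.
\end{enumerate}
\end{theorem}

Our LDC bounds thus apply to codes that tolerate only deletions. They also apply to private-key codes (see Appendix~\ref{app:defs}), where $2\floor{\log q}$ improves on the $2q-3$ of \cite{BCGLZZ21} for every $q\ge3$.

\subsection{Overview of techniques}

In this overview the code is binary, $\delta$ and $\eps$ are constants, and $L\approx\log m$.

\paragraph{Earlier strategies}
Blocki et al.\ delete symbols at $L$ different scales, spending about a $\delta/L$ fraction on each. This blurs the $q-1$ gaps between consecutive queries. They classify query tuples by the scales of their gaps and bound the number of message bits that one class can serve. There are about $L^{q-1}$ classes, which is why their exponent is linear in $q$. Gupta views this as simulating all queries from a small representative family, and she shrinks the family using the structure of the code. We keep the deletions at all scales and the simulation viewpoint. Our saving comes from letting different classes share the symbols they read.

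\paragraph{One sample for all queries}
Pick a few random positions of the codeword. Around each of them, and for each scale $\ell$, pick some random positions at distance $O(2^\ell)$. Repeat this with the new positions, for $h$ generations. With our parameters the sample has size $O(L)^{2h}$. Up to the sampling rates, this is the sampler that Ben-Eliezer, Canonne, Letzter and Waingarten \cite{BCLW19} use to find monotone subsequences. We show that it can simulate the decoder of every message bit. The sample then carries $\Omega(1)$ bits of information about each $x_i$, so its size is $\Omega(n)$.

\paragraph{Why $\log q$ generations suffice}
View the positions of the received word as the leaves of a binary tree. List the $q$ queries depth-first, always entering first the child that holds more queries. When a query branches off from the earlier ones, call the earliest query below the branching node its parent. Passing from a query to its parent at least doubles the number of queries in the relevant subtree. Hence every chain of parents has at most $\log q$ steps. This is the heavy-path argument \cite{ST83}, which plays the same role in \cite{BCLW19}.

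\paragraph{Designing the error distribution}
To simulate a decoder we must reproduce the joint distribution of the codeword positions that its queries hit, revealing them in the order just described. Our channel gives every node of the tree its own independent random shift, of size about $\delta/L$ times the length of its block. A new query always lies below a node that no earlier query has touched. The shift of that node keeps the query's position spread out given all earlier positions, whatever the order. Its offset from its parent therefore has density at most $O(L)$ times the uniform density. Rejection sampling \cite{vN51} then selects a point of our sample with exactly the right conditional distribution.

\paragraph{Adaptive decoders}
The simulation can answer one batch before it sees the next. A batch of $k$ queries costs at most $\log k+1$ further generations, which gives Theorem~\ref{thm:rounds}. For Theorem~\ref{thm:adaptive} we write a decision tree as a sum of $2^{q-1}$ non-adaptive algorithms, one for each guess of the answers, following Katz and Trevisan \cite{KT00}. We simulate all of them from the same sample and bound the second moment of the sum. This loses a factor $2^{q-1}$, whereas making one random guess would lose its square.

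\subsection{Open questions}

\paragraph{Very long codes}
Our bounds give nothing when $m\ge2^{\sqrt n}$. Do non-adaptive decoders need more than $\polylog(n)$ queries at every length?

\paragraph{Adaptive decoders}
We prove no upper bounds, and we do not claim that our bounds are tight. In particular, can a polynomial-length code be decoded with $\polylog(n)$ queries in $O(\log n/(\log\log n)^2)$ rounds?

\subsection{Further related work}

The idea of predicting all message bits from one random subset of the codeword goes back to Katz and Trevisan \cite{KT00}. For Hamming errors their subset has about $m^{1-1/q}$ positions. Deletions allow a much smaller, highly clustered subset. Independent random shifts at every level of a tree were used by Andoni, Krauthgamer and Onak \cite{AKO10} in query lower bounds for estimating edit distance. A count of the form $L^{O(\log q)}$ also appears as the size of universal trees in the study of parity games \cite{CDFJLP19}. Our proofs of Theorems~\ref{thm:main}--\ref{thm:channel} invoke no theorem from these papers.

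\subsection{Organization}

Section~\ref{sec:prelim} contains an information inequality and the combinatorial facts about query sequences. Section~\ref{sec:error} defines the channel, and Section~\ref{sec:sim} gives the simulation. Section~\ref{sec:rounds} treats non-adaptive and $r$-round decoders, and Section~\ref{sec:adaptive} treats fully adaptive ones.

\section{Notation and Preliminary Lemmas}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and $\rng k=\{0,\dots,k-1\}$. Positions in codewords and received words are numbered from $0$. We fix
\[
L=\ceil{\log m}\qquad\text{and}\qquad m'=m-\floor{\delta m}.
\]
Mutual information is measured in bits, and $\mathcal H$ is the binary entropy function.

\paragraph{An information inequality}
The following is a second-moment form of the information bound of \cite{KT00}.

\begin{lemma}\label{lem:info}
Let $x$ be uniform in $\{0,1\}^n$, let $V$ be jointly distributed with $x$, and let $b>0$. Suppose that for each $i\in[n]$ one can compute, from $V$ and fresh coins, a real number $G_i$ with
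\[
\E[(-1)^{x_i}G_i]\ge\eps\qquad\text{and}\qquad\E[G_i^2]\le b .
\]
Then $I(x;V)\ge n\eps^2/(2b\ln2)$.
\end{lemma}

\begin{proof}
Let $\beta_i=\E[(-1)^{x_i}\mid V]$. Given $V$, the variable $G_i$ is independent of $x$. By Cauchy--Schwarz,
\[
\eps\le\E[\beta_iG_i]\le\sqrt{b\,\E[\beta_i^2]}.
\]
Pinsker's inequality gives $1-\mathcal H(\frac{1+\beta}2)\ge\beta^2/(2\ln2)$ for $\beta\in[-1,1]$. Therefore
\[
I(x_i;V)=\E\left[1-\mathcal H\left(\frac{1+\beta_i}2\right)\right]\ge\frac{\eps^2}{2b\ln2}.
\]
The bits $x_i$ are independent, so $I(x;V)\ge\sum_iI(x_i;V)$.
\end{proof}

\paragraph{Blocks, levels and parents}
For $0\le\ell\le L$, split $\rng{2^L}$ into consecutive intervals of length $2^\ell$. These are the \emph{blocks of level $\ell$}. Let $B_\ell(p)$ be the one that contains $p$. Each block of level $\ell+1$ has two \emph{halves}, which are blocks of level $\ell$.

\begin{definition}\label{def:parent}
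Let $p_1,\dots,p_k$ be distinct elements of $\rng{m'}$. The \emph{level} $\ell_j$ of an index $j$ is the largest $\ell\le L$ such that $B_\ell(p_j)$ contains none of $p_1,\dots,p_{j-1}$. Thus $\ell_1=L$, and $0\le\ell_j<L$ for $j\ge2$. For $j\ge2$, the \emph{parent} $\pi(j)$ is the least $t$ with $p_t\in B_{\ell_j+1}(p_j)$. We set $\pi(1)=0$.
\end{definition}

Both $\ell_j$ and $\pi(j)$ depend only on $p_1,\dots,p_j$.

\begin{lemma}\label{lem:parent}
For $j\ge2$ we have $\pi(j)<j$ and $\ell_{\pi(j)}>\ell_j$, and the points $p_j$ and $p_{\pi(j)}$ lie in opposite halves of $B_{\ell_j+1}(p_j)$. Moreover, the pairs $(\pi(j),\ell_j)$ for $j\in[k]$ are distinct.
\end{lemma}

\begin{proof}
Let $j\ge2$ and $B=B_{\ell_j+1}(p_j)$. By maximality of $\ell_j$, the block $B$ contains an earlier point, so $\pi(j)<j$. The half $B_{\ell_j}(p_j)$ contains no earlier point, so $p_{\pi(j)}$ is in the other half. No point of $B$ precedes $p_{\pi(j)}$ in the sequence, so $\ell_{\pi(j)}\ge\ell_j+1$.

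For the last statement, only $j=1$ has parent $0$. For $j\ge2$, the point $p_j$ is the first point of the sequence in the half of $B_{\ell_j+1}(p_{\pi(j)})$ that does not contain $p_{\pi(j)}$. So the pair $(\pi(j),\ell_j)$ determines $j$.
\end{proof}

The \emph{chain} of $j$ is the list $j,\pi(j),\pi(\pi(j)),\dots,1$. We keep chains short by ordering the queries suitably.

The \emph{heavy-first order} of a set $Q\subseteq\rng{m'}$ is defined recursively, starting from the block $\rng{2^L}$. To list the elements of $Q$ in a block of positive level, first list those in the half that contains more elements of $Q$, and then those in the other half. Ties go to the left half.

\begin{lemma}\label{lem:depth}
Let $Q_1,\dots,Q_r\subseteq\rng{m'}$ be disjoint, possibly empty, sets of total size at most $q$. Let $p_1,\dots,p_k$ list $Q_1$, then $Q_2$, and so on, each in its own heavy-first order. Then every chain has at most $h(q,r)+1$ members.
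\end{lemma}

\begin{proof}
For $p_j\in Q_t$, put $w(j)=|Q_t\cap B_{\ell_j}(p_j)|$, so that $1\le w(j)\le|Q_t|$. Suppose that $j\ge2$ and that $p_{\pi(j)}$ also belongs to $Q_t$. By Lemma~\ref{lem:parent}, the two points lie in opposite halves of $B=B_{\ell_j+1}(p_j)$, and $p_{\pi(j)}$ is listed first. Its half therefore contains at least $w(j)$ elements of $Q_t$. Also $B\subseteq B_{\ell_{\pi(j)}}(p_{\pi(j)})$, because $\ell_{\pi(j)}>\ell_j$. Hence
\[
w(\pi(j))\ \ge\ |Q_t\cap B|\ \ge\ 2w(j).
\]

Indices decrease along a chain, so the members that come from one set $Q_t$ are consecutive in it. If $Q_t$ is nonempty, there are thus at most $1+\log|Q_t|$ of them. In all cases there are at most $\log(1+2|Q_t|)$. By concavity, the number of members of the chain is at most
\[
\sum_{t=1}^r\log(1+2|Q_t|)\ \le\ r\log(1+2q/r).
\]
This number is an integer and is also at most $q$. The lemma follows from \eqref{eq:h}.
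\end{proof}

\section{The Error Distribution}\label{sec:error}

We specify the channel by a random map $\phi$, which sends each position of the received word to the codeword position it came from.

\paragraph{Description of $\mathcal D_{m,\delta}$}
Put $g_\ell=\floor{\delta2^\ell/(4L)}$ for $0\le\ell<L$, and $g_L=\floor{\delta m/2}$.
\begin{description}
\item[Step 1] For each $0\le\ell\le L$ and each block $B$ of level $\ell$, independently draw a uniform \emph{shift} $\xi_B\in\{0,\dots,g_\ell\}$.
\item[Step 2] For $p\in\rng{m'}$, set
\[
\phi(p)=p+\sum_{\ell=0}^Ls_\ell(p),\qquad\text{where}\quad s_\ell(p)=g_\ell\floor{p/2^\ell}+\xi_{B_\ell(p)}.
\]
\item[Step 3] Delete every position of the codeword that is not in the image of $\phi$.
\end{description}

Informally, each block of level $\ell$ is given $g_\ell$ spare positions, and $\xi_B$ of them are placed before it.

\begin{proposition}\label{prop:valid}
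For every choice of the shifts, $\phi$ is a strictly increasing map from $\rng{m'}$ to $\rng m$.
\end{proposition}

\begin{proof}
The function $s_\ell$ is constant on each block of level $\ell$. From one such block to the next, its first term grows by $g_\ell$ and its second term drops by at most $g_\ell$. So $s_\ell$ is nonnegative and nondecreasing, and $\phi$ is nonnegative and strictly increasing.

For $\ell<L$ we have $2^\ell<m$, and hence
\[
s_\ell(p)\le g_\ell\left(\frac p{2^\ell}+1\right)\le\frac{\delta(p+2^\ell)}{4L}\le\frac{\delta m}{2L}.
\]
Since $p<2^L$, we also have $s_L(p)\le g_L\le\delta m/2$. The integer $\phi(p)-p$ is therefore at most $\floor{\delta m}$, and $\phi(p)\le m-1$.
\end{proof}

So the channel deletes exactly $\floor{\delta m}$ symbols. It turns $y\in\Sigma^m$ into the word $y\circ\phi=(y_{\phi(p)})_{p\in\rng{m'}}$.

Define sets of offsets $W_\ell$ and numbers $K_\ell>1$ by
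\begin{align*}
W_\ell&=\{d\in\mathbb Z:0<|d|\le\tfrac52\cdot2^\ell\}, & K_\ell&=20L/\delta &&(0\le\ell<L),\\
W_L&=\rng m, & K_L&=2/\delta .
\end{align*}
For $\ell<L$ we have $|W_\ell|\le5\cdot2^\ell$ and $g_\ell+1>\delta2^\ell/(4L)$. We also have $g_L+1>\delta m/2$. Thus
\begin{equation}\label{eq:K}
\frac1{g_\ell+1}\le\frac{K_\ell}{|W_\ell|}\qquad(0\le\ell\le L).
\end{equation}

The next lemma is the main property of the channel. It holds for every ordering of the queries.

\begin{lemma}\label{lem:flat}
Fix distinct $p_1,\dots,p_j\in\rng{m'}$, and put $z_0=0$. Let $z_1,\dots,z_{j-1}$ be such that the event
\[
\mathcal E=\{\phi(p_t)=z_t\text{ for all }1\le t<j\}
\]
has positive probability. Let $\mu$ be the distribution of $\phi(p_j)-z_{\pi(j)}$ conditioned on $\mathcal E$. Then $\mu$ is supported on $W_{\ell_j}$, and $\mu(d)\le K_{\ell_j}/|W_{\ell_j}|$ for every $d$.
\end{lemma}

\begin{proof}
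Write $\ell=\ell_j$. We first check the support. For $j=1$ this is Proposition~\ref{prop:valid}. For $j\ge2$, the points $p=p_j$ and $p'=p_{\pi(j)}$ lie in one block of level $\ell+1$. Hence $s_a(p)=s_a(p')$ for all $a>\ell$. For $a\le\ell$, the numbers $\floor{p/2^a}$ and $\floor{p'/2^a}$ differ by at most $2^{\ell+1-a}-1$, and the two shifts differ by at most $g_a$. So
\[
|s_a(p)-s_a(p')|\le g_a2^{\ell+1-a}\le\frac{2^\ell}{2L}.
\]
There are $\ell+1\le L$ such values of $a$, and $|p-p'|<2^{\ell+1}$. It follows that $|\phi(p)-\phi(p')|\le\frac52\cdot2^\ell$. The difference is nonzero because $\phi$ is injective.

For the upper bound, let $B=B_\ell(p_j)$ and fix all shifts except $\xi_B$. None of $p_1,\dots,p_{j-1}$ lies in $B$, so the fixed shifts determine whether $\mathcal E$ holds. On the other hand, $\phi(p_j)$ is now a constant plus $\xi_B$, so it takes each value with probability at most $1/(g_\ell+1)$. Average over the choices of the fixed shifts for which $\mathcal E$ holds, and apply \eqref{eq:K}.
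\end{proof}

\section{Simulating Every Decoder From One Sample}\label{sec:sim}

In this section we fix $q$ and $r$ and write $h=h(q,r)$. For $0\le\ell\le L$, put
\[
T_\ell=\ceil{K_\ell\ln(2q)}\qquad\text{and}\qquad f_\ell=(1-1/K_\ell)^{T_\ell}\le\frac1{2q}.
\]

\subsection{The sample}

A \emph{probe} is a sequence
\[
u=\big((\lambda_0,t_0),(\lambda_1,t_1),\dots,(\lambda_a,t_a)\big)
\]
with $0\le a\le h$, with $L=\lambda_0>\lambda_1>\dots>\lambda_a\ge0$, and with $t_c\in[T_{\lambda_c}]$ for each $c$. Its \emph{level} is $\lambda_a$ and its \emph{length} is $a+1$. The set of probes is not random.

Each probe $u$ receives an independent \emph{offset} $D_u$, uniform in $W_\ell$, where $\ell$ is the level of $u$. Let $D$ be the list of all offsets. The position $\pos(u)$ is the sum of $D_v$ over the nonempty prefixes $v$ of $u$, including $u$ itself. The \emph{sample} of a word $y\in\Sigma^m$ is
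\[
S_D(y)=\big(y_{\pos(u)}\big)_{u\text{ a probe}},
\]
where a position outside $\rng m$ reads as a fixed symbol of $\Sigma$. The distribution of $D$ depends only on $m,\delta,q,r$.

\begin{proposition}\label{prop:size}
The number of probes is at most $\Lambda^{2h}/\delta$, where $\Lambda=54\,\delta^{-1/2}\log m$.
\end{proposition}

\begin{proof}
Since $h\ge\floor{\log q}\ge1$, we have $2q<2^{h+2}\le2^{3h}$, so $\ln(2q)\le2.08h$. This gives $T_L\le6h/\delta$, and $T_\ell\le43Lh/\delta$ for $\ell<L$. The number of probes is therefore at most
\[
\frac{6h}\delta\sum_{a=0}^h\binom La\left(\frac{43Lh}\delta\right)^a
\le\frac{6h}\delta\left(\frac{43L^2}\delta\right)^h\sum_{a=0}^h\frac{h^a}{a!}
\le\frac{6h}\delta\left(\frac{120L^2}\delta\right)^h,
\]
using $43e<120$. Finally, $6h\le6^h$, $L\le2\log m$ and $6\cdot120\cdot4<54^2$.
\end{proof}

\subsection{The simulation}

\begin{lemma}\label{lem:sim}
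Let $A$ be a deterministic algorithm that makes at most $q$ queries, in at most $r$ rounds, to a word in $\Sigma^{m'}$. There is a randomized procedure $\Sim_A$, which returns either an output of $A$ or a special symbol $\bot$, such that for every $y\in\Sigma^m$ and every output $o$ of $A$,
\[
\Pr\big[\Sim_A(D,S_D(y))=o\big]=\tfrac12\Pr_\phi\big[A(y\circ\phi)=o\big].
\]
The probability on the left is over $D$ and the coins of $\Sim_A$.
\end{lemma}

\begin{proof}
We may assume that $A$ never repeats a query. We list each batch in its heavy-first order and call the resulting sequence of queries $p_1,p_2,\dots$. For a sequence $u$ and a level $\ell$, the \emph{bundle} $(u,\ell)$ is the list of the $T_\ell$ sequences obtained by appending $(\ell,1),\dots,(\ell,T_\ell)$ to $u$. Different bundles are disjoint.

The procedure runs $A$ and assigns to each query $p_j$ a probe $u_j$ and a position $z_j=\pos(u_j)$. It starts with $u_0$ equal to the empty sequence and $z_0=0$. It handles $p_j$ as follows.
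\begin{description}
\item[Step 1] Compute $\ell_j$ and $\pi(j)$. Compute the distribution $\mu_j$ of Lemma~\ref{lem:flat} for $p_1,\dots,p_j$ and $z_1,\dots,z_{j-1}$. This requires no knowledge of $y$.
\item[Step 2] Go through the bundle $(u_{\pi(j)},\ell_j)$ in order. Using fresh coins, accept each member $v$ with probability
\[
\mu_j(D_v)\,|W_{\ell_j}|/K_{\ell_j}.
\]
If no member is accepted, stop and return $\bot$.
\item[Step 3] Let $u_j$ be the first accepted member, so that $z_j=z_{\pi(j)}+D_{u_j}$. Answer the query with $y_{z_j}$, which is the entry of $S_D(y)$ at $u_j$.
\end{description}
Suppose that $A$ halts after $k\le q$ queries. Put $\rho=\prod_{j=1}^k(1-f_{\ell_j})$, and note that $\rho\ge1-k/(2q)\ge\frac12$. The procedure returns the output of $A$ with probability $1/(2\rho)$, and returns $\bot$ otherwise.

We fix $y$ for the analysis.

\begin{claim}\label{clm:defined}
The procedure is well defined, and it never uses the same bundle twice.
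\end{claim}

\begin{proof}[Proof of the claim]
We show by induction that two statements hold whenever $p_j$ has been answered. First, the event that $\phi(p_t)=z_t$ for all $t\in[j]$ has positive probability. Second, $u_j$ is a probe of level $\ell_j$ whose length is the number of members of the chain of $j$.

Assume this for the indices below $j$. Then the answers given so far agree with $y\circ\phi$ for some $\phi$. So the batches issued so far come from an actual run of $A$, and Lemma~\ref{lem:depth} applies to them. Lemma~\ref{lem:flat} applies as well, so $\mu_j$ is defined and the acceptance probabilities are at most $1$.

For $j=1$, the bundle consists of the probes of length $1$. For $j\ge2$, its members extend the probe $u_{\pi(j)}$, whose level exceeds $\ell_j$ by Lemma~\ref{lem:parent}. Their length is the number of members of the chain of $j$, which is at most $h+1$ by Lemma~\ref{lem:depth}. So they are probes. An accepted offset has positive mass under $\mu_j$, which completes the induction.

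Since $\phi$ is always injective, the first statement shows that $z_1,z_2,\dots$ are distinct. Hence $u_0,u_1,u_2,\dots$ are distinct. The pairs $(\pi(j),\ell_j)$ are distinct by Lemma~\ref{lem:parent}, so the bundles $(u_{\pi(j)},\ell_j)$ are distinct too.
\end{proof}

\begin{claim}\label{clm:step}
Condition on any run of the procedure that reaches the query $p_j$. For every $d$, the probability that $p_j$ is answered with $z_j-z_{\pi(j)}=d$ is $(1-f_{\ell_j})\mu_j(d)$.
\end{claim}

\begin{proof}[Proof of the claim]
As $y$ is fixed, the run so far is determined by the coins and the offsets that the procedure has already examined. Those offsets belong to earlier bundles. By Claim~\ref{clm:defined}, the offsets of the current bundle are therefore still independent and uniform in $W_{\ell_j}$.

Write $K=K_{\ell_j}$ and $T=T_{\ell_j}$. A given member has offset $d$ and is accepted with probability $\mu_j(d)/K$. Since $\mu_j$ is supported on $W_{\ell_j}$, the member is accepted with total probability $1/K$. The probability in the claim is thus
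\[
\sum_{t=0}^{T-1}\left(1-\frac1K\right)^t\frac{\mu_j(d)}K=(1-f_{\ell_j})\mu_j(d).\qedhere
\]
\end{proof}

The \emph{transcript} of $A$ on $y\circ\phi$ is the list $(p_1,\phi(p_1),\dots,p_k,\phi(p_k))$. For our fixed $y$, it determines the output of $A$. Let $\tau=(p_1,z_1,\dots,p_k,z_k)$ be a transcript that occurs for some $\phi$. Because $A$ is deterministic, the transcript equals $\tau$ if and only if $\phi(p_j)=z_j$ for all $j\in[k]$. By the chain rule,
\[
\Pr_\phi[\tau]=\prod_{j=1}^k\mu_j(z_j-z_{\pi(j)}).
\]
By Claim~\ref{clm:step}, the procedure produces $\tau$ and returns the corresponding output with probability
\[
\frac1{2\rho}\prod_{j=1}^k(1-f_{\ell_j})\,\mu_j(z_j-z_{\pi(j)})=\tfrac12\Pr_\phi[\tau].
\]
By the proof of Claim~\ref{clm:defined}, every completed run produces such a transcript. Summing over the transcripts with output $o$ proves the lemma.
\end{proof}

\section{Lower Bounds For Decoders With Few Rounds}\label{sec:rounds}

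\begin{proof}[Proof of Theorem~\ref{thm:channel}(a)]
Let $x$ be uniform, let $R$ be the key, and let $y=C(x;R)$. Draw the offsets $D$ of Section~\ref{sec:sim} independently of $(x,R)$, and set $V=(R,D,S_D(y))$. The pair $(R,D)$ is independent of $x$, so Proposition~\ref{prop:size} gives
\begin{equation}\label{eq:upper}
I(x;V)=I\big(x;S_D(y)\mid R,D\big)\le\frac{\Lambda^{2h(q,r)}}\delta\log|\Sigma|.
\end{equation}

For $i\in[n]$ we compute $G_i$ from $V$ as follows. Draw coins $\omega$ for the decoder. Let $A$ be the deterministic algorithm that runs $\Dec(\cdot,m',i;R)$ with these coins and returns $(-1)^c$, where $c$ is the decoded bit. Run $\Sim_A(D,S_D(y))$, and let $G_i$ be the result, with $\bot$ replaced by $0$.

Given $(x,R,\omega)$, both $y$ and $A$ are fixed, and $D$ has its original distribution. We apply Lemma~\ref{lem:sim} and then average over $(x,R,\omega)$. This yields $\E[G_i^2]=\frac12$ and
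\[
\E[(-1)^{x_i}G_i]=\tfrac12\,\E\big[(-1)^{x_i}A(y\circ\phi)\big]\ge\tfrac12\cdot2\eps=\eps .
\]
By Lemma~\ref{lem:info}, $I(x;V)\ge n\eps^2/\ln2$. Comparing this with \eqref{eq:upper} proves part (a).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rounds}]
The channel $\mathcal D_{m,\delta}$ always makes at most $\delta m$ deletions. So the decoder of a $(q,\delta,\eps)$ insdel LDC has average advantage $\eps$ against it, with a trivial key. Solving Theorem~\ref{thm:channel}(a) for $\log m$ gives Theorem~\ref{thm:rounds}. Theorem~\ref{thm:main} is the case $r=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonadaptive}]
If $q\le\polylog(n)$, then $\floor{\log q}=O(\log\log n)$, and Theorem~\ref{thm:main} gives the first item. If $m\le\poly(n)$, then $\log\Lambda\le\log\log n+O(1)$. Taking logarithms in Theorem~\ref{thm:channel}(a), every $r$-round decoder then satisfies
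\begin{equation}\label{eq:poly}
h(q,r)\ \ge\ \left(\frac12-o(1)\right)\frac{\log n}{\log\log n}.
\end{equation}
The second item follows because $h(q,1)\le\log q$.
\end{proof}

\section{Lower Bounds For Fully Adaptive Decoders}\label{sec:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:channel}(b)]
Define $V$ as in Section~\ref{sec:rounds}, using the sample for $r=1$. Then \eqref{eq:upper} holds with $h(q,1)=\floor{\log q}$.

Fix $i\in[n]$. As before, draw coins $\omega$ and let $A$ be the resulting deterministic algorithm with outputs in $\{-1,1\}$. It may now be fully adaptive. By padding with repeated queries, we may assume that it makes exactly $q$ queries, one at a time.

For each $a\in\Sigma^{q-1}$ we define a non-adaptive algorithm $A_a$. If no run of $A$ has $a$ as its first $q-1$ answers, then $A_a$ returns $0$. Otherwise these answers determine all $q$ queries of $A$, and $A_a$ asks them in a single batch. If the first $q-1$ answers equal $a$, it returns the output of $A$. If not, it returns $0$. On every word $\tilde y\in\Sigma^{m'}$ exactly one $A_a$ is nonzero, and
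\begin{equation}\label{eq:split}
\sum_aA_a(\tilde y)=A(\tilde y),\qquad\sum_aA_a(\tilde y)^2=1 .
\end{equation}

Let $G_{i,a}$ be the result of $\Sim_{A_a}(D,S_D(y))$, with $\bot$ replaced by $0$, and put $G_i=\sum_aG_{i,a}$. The summands share the sample and may be correlated, but we use only their individual distributions given $(x,R,\omega)$. By Lemma~\ref{lem:sim} and \eqref{eq:split},
\[
\E[(-1)^{x_i}G_i]=\tfrac12\sum_a\E\big[(-1)^{x_i}A_a(y\circ\phi)\big]=\tfrac12\,\E\big[(-1)^{x_i}A(y\circ\phi)\big]\ge\eps .
\]
By Cauchy--Schwarz, followed by the same two facts,
\[
\E[G_i^2]\le|\Sigma|^{q-1}\sum_a\E[G_{i,a}^2]=\frac{|\Sigma|^{q-1}}2\sum_a\E\big[A_a(y\circ\phi)^2\big]=\frac{|\Sigma|^{q-1}}2 .
\]
Lemma~\ref{lem:info} now gives $I(x;V)\ge n\eps^2/(|\Sigma|^{q-1}\ln2)$. Comparing this with \eqref{eq:upper} proves part (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:adaptive}]
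Theorem~\ref{thm:adaptive} follows by applying Theorem~\ref{thm:channel}(b) with a trivial key and solving for $\log m$.

For the first item of the corollary, combine \eqref{eq:poly} with $h(q,r)\le r\log(3q)=O(r\log\log n)$.

For the second item we may assume that $q\le\log n$. Taking logarithms in Theorem~\ref{thm:channel}(b) with $|\Sigma|=2$ gives
\[
q\ \ge\ \log(\delta\eps^2n)-2\log q\cdot\log\Lambda\ \ge\ \log n-O\big(\log\log n\cdot(1+\log\log m)\big).
\]
The last term is $o(\log n)$ by the assumption on $m$.
\end{proof}

\appendix
\section{A Note on the Definitions}\label{app:defs}

\paragraph{Non-adaptivity}
In \cite{BCGLZZ21}, a decoder is called non-adaptive when the distribution of its queries does not depend on the received word $\tilde y$ (given $m'$ and $i$). Such a decoder can be implemented in one round. Indeed, the probability that it queries exactly the set $Q$ and outputs a given bit depends on $\tilde y$ only through $\tilde y_Q$. So one can draw $Q$ first, read $\tilde y_Q$, and then draw the output from its conditional distribution. Theorem~\ref{thm:main} therefore covers their definition.

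\paragraph{Private keys}
The private-key definition of \cite{BCGLZZ21} requires the following for every message and every channel that does not know the key and respects the error bound. Except with a negligible probability $\nu(n)$, the corrupted word lets each bit be decoded with probability at least $\frac12+\eps$. The channel $\mathcal D_{m,\delta}$ does not use the key. Against it, the decoder therefore succeeds with probability at least $(1-\nu(n))(\frac12+\eps)\ge\frac12+\eps-\nu(n)$. So whenever $\nu(n)<\eps$, Theorem~\ref{thm:channel} applies with $\eps-\nu(n)$ in place of $\eps$. In particular, Corollaries~\ref{cor:nonadaptive} and~\ref{cor:adaptive} hold for private-key insdel LDCs as stated.

\end{document}
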